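\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Identifying 3-Connected Graphs with Generic Weights from Their Cut Weight Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cut weight distribution of a weighted graph records how many cut-sets have each capacity, but not which edges they contain. We ask when it determines the graph. For connected graphs with $k\ge5$ vertices and generic weights, we prove that this happens exactly when the graph is 3-connected. If such a graph is also 5-edge-connected, it is enough to know $k$ and the lower tail of the distribution, up to ten times the maximum weighted degree. The proofs compare two cut spaces by means of Boolean functions of degree 2. For the Erd\H{o}s-R\'enyi ensemble with at least $(1+\varepsilon)(k/2)\ln k$ edges and uniform integer weights in $[1,q]$, it follows that the lower tail determines the graph with high probability once $q\ge k^{C(\varepsilon)}$. The constant $1/2$ cannot be lowered, and with high probability the lower tail does not suffice when $2\le q\le k^{1-\varepsilon}$.
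\end{abstract}

\section{Introduction}

The capacities of the cuts of a network limit the flows that it can carry. The cut-sets form a binary linear code \cite{Hakimi}, so it is natural to collect their capacities into a weight distribution. Wadayama and Fujii \cite{WF} studied this \emph{cut weight distribution} for Erd\H{o}s-R\'enyi graphs with random integer weights in $[1,q]$. They used the ensemble average of its lower tail to bound the distribution of the minimum cut capacity.

One may also ask how much the distribution of a single instance reveals. If each capacity is labeled by its cut, the edge weights follow from linear equations. The cut weight distribution has no such labels. Can the topology and the link capacities still be recovered? Is the lower tail enough, and how large must $q$ be?

Several related problems have been studied. The cut weight distribution is, up to an affine change of variable, the energy spectrum of the Ising model without external field. For unit weights, graphs sharing this spectrum or refinements of it were investigated in \cite{Andren,Vinci}. In that case the distribution is a specialization of the Tutte polynomial, so no amount of connectivity guarantees uniqueness \cite{BPR}. Cotler et al.\ \cite{Cotler} proved that a generic local quantum Hamiltonian is determined within its class by its spectrum, provided that one such example exists in the class.

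Closest in method is the recovery of generic point configurations from unlabeled distances, by Boutin and Kemper \cite{Boutin} and by Gortler et al.\ \cite{GTT}. We borrow from this work the plan of turning numerical coincidences into identities and then applying Whitney's theorem. Also related are the symmetries of cut polytopes, determined for complete graphs in \cite{DGL}, with $K_4$ exceptional, and studied for other graphs in \cite{DD,Friese}. In our problem the competing graph may have more edges, and the lower tail may contain only polynomially many cuts. We are therefore not given an isomorphism of polytopes. We know of no earlier identification theorem for generic cut weight distributions.

In this paper, we show that a connected graph with $k\ge5$ vertices and generic weights is determined by its cut weight distribution if and only if it is 3-connected. Our main result is that, under the further assumption of 5-edge-connectivity, both the data and the genericity are needed only for cuts of weight at most ten times the maximum weighted degree. For random graphs with at least $(1+\varepsilon)(k/2)\ln k$ edges, this reduces the required size of a weight to $O_\varepsilon(\log k)$ bits. In all these results the competing graph is an arbitrary graph on $k$ vertices with positive real weights.

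\section{Preliminaries}

This section fixes the notation, lists the known results that we use, and describes the basic obstructions to identification.

\subsection{Notation and definitions}

A \emph{weighted graph} $G$ is a simple undirected graph $(V,E)$ with a real weight $w_e>0$ on each edge. We write $k=|V|$ and $n=|E|$. Isomorphisms must preserve weights. The weight of $F\subset E$ is $\psi(F)=\sum_{e\in F}w_e$.

For $X\subset V$, the \emph{cut-set} $\partial X$ consists of the edges with exactly one end in $X$. The empty cut-set is allowed. We call $\psi(\partial X)$ the weight of $X$, and put $\Delta=\Delta(G)=\max_{v}\psi(\partial\{v\})$. Sets are identified with their incidence vectors, and $\oplus$ denotes addition modulo 2.

\subsection{Random graph ensemble}

The ensemble ${\cal E}(k,n,q)$ is that of \cite{WF} with the uniform weight measure. A graph with $n$ edges on $k$ labeled vertices is chosen uniformly, and its weights are independent and uniform on $[1,q]=\{1,\dots,q\}$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to 1 as $k\to\infty$.

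\begin{itemize}
\item[(R1)] For any $n=n(k)$ and $r=r(k)$, the probability that the graph has minimum degree at least $r$ but is not $r$-connected tends to 0 \cite{BT}, \cite[Ch.~7]{Bollobas}.
\item[(R2)] If $n=\frac k2(\ln k+2\ln\ln k+t+o(1))$ with $t$ fixed, the graph is connected w.h.p., and it is 3-connected with limiting probability $\exp(-e^{-t}/2)$ \cite{ER}.
\end{itemize}

\subsection{Cut space}

The cut-sets form the \emph{cut space} ${\cal C}(G)$, the row space of the incidence matrix over $\mathbb F_2$. It has at most $2^{k-1}$ elements, with equality exactly when $G$ is connected. Its dual code is spanned by the cycles, and consists of the edge sets with all degrees even. The restriction of ${\cal C}(G)$ to $F\subset E$ has $2^{r(F)}$ elements, where $r$ is the rank function of the cycle matroid.

\begin{itemize}
\item[(C1)] If $G$ is 3-connected and $G'$ is connected, every bijection of edges that maps ${\cal C}(G)$ onto ${\cal C}(G')$ is induced by an isomorphism of the underlying graphs \cite{Whitney}.
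\item[(C2)] If $G$ is 3-connected, there is no partition $E=F_1\cup F_2$ with $|F_1|,|F_2|\ge2$ and $r(F_1)+r(F_2)\le k$ \cite[Sec.~8.1]{Oxley}.
\item[(C3)] If the minimum cut capacity is $\lambda>0$ and $\alpha$ is a positive integer, fewer than $k^{2\alpha}$ bipartitions into nonempty parts have weight at most $\alpha\lambda$ \cite{KS}.
\end{itemize}

\subsection{Cut weight distribution}

For $w>0$, let $B_w(G)$ be the number of cut-sets of weight $w$. We call $G$ \emph{determined} if every weighted graph $G'$ on $k$ vertices with $B_w(G')=B_w(G)$ for all $w$ is isomorphic to $G$. We call $G$ \emph{tail-determined} if equality for $w\le10\Delta(G)$ already forces this.

For $T\le\infty$, the graph $G$ is \emph{$T$-generic} if, for all cut-sets $c_1,\dots,c_8$ of weight at most $T$, not necessarily distinct,
\begin{equation}\label{generic}
\sum_{i=1}^4\psi(c_i)=\sum_{i=5}^8\psi(c_i)
\ \Longrightarrow\
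\sum_{i=1}^4c_i=\sum_{i=5}^8c_i\ \text{ in }\mathbb Z^E.
\end{equation}
\emph{Generic} means $\infty$-generic. For example, weights that are linearly independent over $\mathbb Q$ are generic.

In a $T$-generic graph, the cut-sets of weight at most $T$ have distinct weights. For an edge $e=uv$, we have
\begin{equation}\label{edge}
\partial\{u\}+\partial\{v\}-\partial\{u,v\}=2\cdot\mathbf 1_e\quad\text{in }\mathbb Z^E,
\end{equation}
so a generic graph also has distinct edge weights.

The obstructions in the next lemma come from Whitney's operations \cite{Whitney}.

\begin{lemma}\label{obstruction}
Let $G$ have $k\ge4$ vertices, $n\ge2$ edges and distinct edge weights. If $G$ has a vertex of degree one, or is connected but not 3-connected, then $G$ is not determined.
\end{lemma}
\begin{IEEEproof}
We move the ends of some edges without changing the edge sets of the cycles. This preserves the cut space and $B_w$. An isomorphism to the new graph would have to fix every edge, so it suffices to change the adjacency of two edges.

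Suppose that $v$ has a single neighbor $a$. There is a vertex $b\ne a,v$ such that some edge of $G-v$ has exactly one end in $\{a,b\}$. Replace $va$ by $vb$.

Suppose that $G$ is connected and has a cut vertex $a$. Let $D$ be a smallest component of $G-a$, and take $b\ne a$ in $G-D$. Since $G-D$ is connected and has at least three vertices, one of its edges has exactly one end in $\{a,b\}$. Move the edges between $D$ and $a$ to $b$.

Finally, suppose that $G$ is 2-connected and that $G-\{a,b\}$ has distinct components $D$ and $D'$. Exchange $a$ and $b$ in all edges meeting $D$. An edge from $a$ to $D$ and an edge from $a$ to $D'$ cease to be adjacent.
\end{IEEEproof}

\section{Identification from cut weight distribution}

In the lemmas of this section, $G$ is connected and $T$-generic, where $T\ge10\Delta$. The graph $G'=(V',E')$ has $k$ vertices and weight function $\psi'$, and it satisfies $B_w(G')=B_w(G)$ for $w\le T$.

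There is then a unique weight-preserving bijection $\pi$ from the cut-sets of $G'$ of weight at most $T$ to those of $G$. For $X\subset V'$ of weight at most $T$, we write $\pi(X)=\pi(\partial X)$, and we let $g_e(X)\in\{0,1\}$ be the coordinate of $\pi(X)$ at $e\in E$. Our aim is to show that $\pi$ respects $\oplus$.

\subsection{Preparation}

Let $P$ be a finite set. We call $h:\{0,1\}^P\to\{0,1\}$ \emph{admissible} if it is a real polynomial of degree at most 2, $h(\mathbf 0)=0$, and $h(\mathbf 1-x)=h(x)$. For a pair $f=\{p,p'\}\subset P$, put
\[
\sigma_p=1-2x_p,\qquad \chi_f=\sigma_p\sigma_{p'},\qquad \delta_f=\tfrac12(1-\chi_f).
\]
Thus $\delta_f=x_p+x_{p'}-2x_px_{p'}$.

Boolean functions of bounded degree depend on boundedly many variables \cite{NS}. We need the explicit list in degree 2. It is well known, and we include a proof.

\begin{lemma}\label{boolean}
An admissible function $h$ is either $0$, or $\delta_f$ for one pair $f$, or
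\begin{equation}\label{cycleform}
h=\frac12\sum_{f\in Q}\epsilon_f\delta_f,\qquad \epsilon_f=\pm1,
\end{equation}
where the pairs in $Q$ form a cycle of length 3 or 4. In the last case, if $1-2h$ has mean zero, then $|Q|=4$ and exactly one $\epsilon_f$ is negative.
\end{lemma}
\begin{IEEEproof}
The function $1-2h$ is even in $\sigma$ and has degree at most 2. Hence $1-2h=\frac12(\epsilon_0+\sum_f\epsilon_f\chi_f)$ with real coefficients. From $h(\mathbf 0)=0$ we obtain $\epsilon_0=2-\sum_f\epsilon_f$ and $h=\frac12\sum_f\epsilon_f\delta_f$.

The coefficient of $x_px_{p'}$ in $h$ is $-\epsilon_f$. It is an integer because $h$ is integer-valued. Parseval's identity gives $\epsilon_0^2+\sum_f\epsilon_f^2=4$. So either one coefficient is $\pm2$, which gives $h=0$ or $h=\delta_f$, or exactly four coefficients are $\pm1$.

In the latter case, the set $Q$ of pairs with $\epsilon_f\ne0$ has three or four elements. The value of $h$ at the $p$th unit vector is $\frac12\sum_{f\ni p}\epsilon_f$, so all degrees in $Q$ are even. Thus $Q$ is a cycle. Mean zero means $\epsilon_0=0$, and then $|Q|=4$ and $\sum_f\epsilon_f=2$.
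\end{IEEEproof}

\begin{lemma}\label{quadratic}
Let ${\cal P}$ be a partition of $V'$ such that every union of parts has weight at most $T$. On these unions, regarded as elements of $\{0,1\}^{\cal P}$, each $g_e$ is admissible.
\end{lemma}
\begin{IEEEproof}
The cut weight in $G'$ is a polynomial of degree at most 2 on $\{0,1\}^{\cal P}$. Its alternating sum over any three-dimensional face of this cube is therefore zero. Since $\pi$ preserves weights, this is an equation of the form (\ref{generic}) in $G$. Hence the alternating sum of $g_e$ over the face is also zero. All third differences of $g_e$ vanish, so its degree is at most 2. The other two conditions follow from $\pi(\emptyset)=\emptyset$ and $\partial X=\partial(V'\setminus X)$.
\end{IEEEproof}

Let ${\cal L}$ be a family of subsets of $V'$ of weight at most $T/2$, containing all those of weight at most $2\Delta$. A \emph{representation} of $\pi$ on ${\cal L}$ consists of a finite set $P$, a map $x:{\cal L}\to\{0,1\}^P$ whose image spans $\mathbb F_2^P$, and admissible functions $h_e$ $(e\in E)$, such that
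\begin{equation}\label{rep}
\begin{aligned}
g_e(X)&=h_e(x(X)),\\
g_e(X\oplus Y)&=h_e(x(X)\oplus x(Y))
\end{aligned}
\end{equation}
for all $X,Y\in{\cal L}$.

If $h_e$ has the form (\ref{cycleform}), we denote its cycle by $Q_e$ and its signs by $\epsilon_{ef}$. Otherwise we put $Q_e=\emptyset$. For a pair $f\subset P$, define
\[
K_f=\{e\in E: f\in Q_e\}.
\]
The next lemma shows that any nonlinearity of $\pi$ occupies a whole cut-set of $G$.

\begin{lemma}\label{linear}
For any representation, the following hold.
\begin{itemize}
\item[(a)] Every $K_f$ belongs to ${\cal C}(G)$.
\item[(b)] If $G$ is 3-connected and every $K_f$ is empty, then $G'$ is isomorphic to $G$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Modulo 2, the function $h_e$ has no constant term, and its quadratic part is $\sum_{\{p,p'\}\in Q_e}x_px_{p'}$. Hence, over $\mathbb F_2$,
\begin{align*}
\beta_e(y,z)&:=h_e(y\oplus z)+h_e(y)+h_e(z)\\
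&\phantom{:}=\sum_{\{p,p'\}\in Q_e}(y_pz_{p'}+y_{p'}z_p).
\end{align*}
The map $\beta=(\beta_e)_{e\in E}$ is bilinear. By (\ref{rep}),
\begin{equation}\label{beta}
\beta(x(X),x(Y))=\pi(X\oplus Y)\oplus\pi(X)\oplus\pi(Y),
\end{equation}
which lies in ${\cal C}(G)$. Since the vectors $x(X)$ span $\mathbb F_2^P$, all values of $\beta$ lie in ${\cal C}(G)$. Its value on the unit vectors at $p$ and $p'$ is $K_{\{p,p'\}}$.

(b) Now $\beta=0$. By (\ref{beta}), $\pi$ respects the sum of any two cut-sets of weight at most $2\Delta$. Put $s_v=\pi^{-1}(\partial\{v\})$ for $v\in V$. Each $s_u\oplus s_v$ has weight at most $2\Delta$. Therefore a sum of at most three of the $s_v$ has the same weight as the corresponding sum of the $\partial\{v\}$.

For edge sets $a,b,c$ of any weighted graph,
\begin{align*}
2\psi(a\cap b)&=\psi(a)+\psi(b)-\psi(a\oplus b),\\
4\psi(a\cap b\cap c)&=\psi(a)+\psi(b)+\psi(c)+\psi(a\oplus b\oplus c)\\
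&\quad-\psi(a\oplus b)-\psi(a\oplus c)-\psi(b\oplus c).
\end{align*}
It follows that $\psi'(s_u\cap s_v)$ equals $w_{uv}$ if $uv\in E$, and equals 0 for other pairs. Since weights are positive, it also follows that no edge of $G'$ lies in three of the $s_v$. Moreover, $\psi'(s_u)=\sum_{v\ne u}\psi'(s_u\cap s_v)$, so each edge of $s_u$ lies in exactly one other $s_v$. Thus, for every $U\subset V$,
\[
\bigoplus_{u\in U}s_u=\bigcup_{uv\in\partial U}(s_u\cap s_v).
\]

This gives $2^{k-1}$ distinct cut-sets of $G'$. Hence $G'$ is connected and has no other cut-sets. In a simple graph, every edge lies in a cut-set, and any two edges are distinguished by a cut-set. So the sets $s_u\cap s_v$ $(uv\in E)$ are singletons that cover $E'$. They define a weight-preserving bijection $E\to E'$ that maps ${\cal C}(G)$ onto ${\cal C}(G')$, and (C1) applies.
\end{IEEEproof}

\subsection{Identification from the whole distribution}

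When all cuts are available, $\pi$ preserves the uniform measure, and we can use orthogonality.

\begin{theorem}\label{whole}
A connected generic weighted graph with $k\ge5$ vertices is determined if and only if it is 3-connected.
\end{theorem}
\begin{IEEEproof}
Necessity follows from Lemma~\ref{obstruction}. For sufficiency, take $T=\infty$. Lemma~\ref{quadratic}, applied to the partition into singletons, gives a representation on all subsets of $V'$, with $P=V'$ and $h_e=g_e$. By Lemma~\ref{linear}, it suffices to show that every $K_f$ is empty.

Choose a subset of $V'$ uniformly at random. Its image under $\pi$ is uniform on ${\cal C}(G)$. Hence the functions $\xi_e=1-2g_e$ have mean zero and are orthonormal. By Lemma~\ref{boolean}, either $\xi_e=\chi_f$ for some $f$, or
\begin{equation}\label{xi}
\xi_e=\frac12\sum_{f\in Q_e}\epsilon_{ef}\chi_f,
\end{equation}
where $Q_e$ is a 4-cycle with exactly one negative pair.

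\emph{Step 1: a nonempty $K_f$ has three edges.}
It has at least three because it is a cut-set of a 3-connected graph. Each $e\in K_f$ satisfies $\langle\chi_f,\xi_e\rangle=\pm\frac12$, so Bessel's inequality gives $|K_f|\le4$.

Suppose that equality holds. Then $2\chi_f=\sum_{e\in K_f}\epsilon_{ef}\xi_e$. Four signs with sum $\pm2$ have product $-1$, so $\prod_{e\in K_f}\xi_e$ is constant. Its value at the empty set is 1. Thus $K_f$ meets every cut-set in an even number of edges, and so it is a 4-cycle of $G$.

This cycle is also a cut-set, so it has two vertices on each side of the cut. Since $k\ge5$, one side contains a third vertex. Deleting the two cycle vertices on that side disconnects $G$, a contradiction.

\emph{Step 2: these three edges have the same cycle.}
Let $K=K_f\ne\emptyset$ and $Q_K=\{f':K_{f'}=K\}$. Two cut-sets of size three that share two edges are equal, because their sum has at most two edges. Hence $Q_e\cap Q_{e'}=Q_K$ for distinct $e,e'\in K$.

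By (\ref{xi}), the three sign vectors $(\epsilon_{ef'})_{f'\in Q_K}$, $e\in K$, are pairwise orthogonal. Therefore $|Q_K|$ is even and at least 3. We conclude that $Q_e=Q_K$ for all $e\in K$.

The edges of the form (\ref{xi}) thus split into disjoint triples. The members of a triple have a common 4-cycle and three different negative pairs.

\emph{Step 3: a triple contradicts} (C2).
A subset of $V'$ separates 0, 2 or 4 pairs of the cycle of a triple. By (\ref{cycleform}), the three functions $g_e$ all equal 0 in the first case, and they all equal 1 in the last. In the middle case, $g_e=0$ exactly when the negative pair of $e$ is separated, so both values occur.

Suppose that a triple $K$ exists. Choose $X$ with $\pi(X)=K$, and put $Y=V'\setminus X$. Then $X$ separates all four pairs of $Q_K$. It separates no pair in the cycle of another triple, and no pair $f$ with $\xi_e=\chi_f$ for some $e$. Consequently $E\setminus K$ has a partition $E_X\cup E_Y$, where $\xi_e$ involves only variables from $X$ for $e\in E_X$, and only variables from $Y$ for $e\in E_Y$.

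Write $Q_K=\{ac,bc,ad,bd\}$ with $a,b\in X$ and $c,d\in Y$. Choose the names so that the edges $e_1,e_2,e_3$ of $K$ have the negative pairs $ac,bc,ad$, respectively. Then
\[
\xi_{e_1}+\xi_{e_2}=\sigma_d(\sigma_a+\sigma_b),\quad
\xi_{e_1}+\xi_{e_3}=\sigma_b(\sigma_c+\sigma_d).
\]
Squaring gives $\xi_{e_2}=\xi_{e_1}\sigma_a\sigma_b$ and $\xi_{e_3}=\xi_{e_1}\sigma_c\sigma_d$.

The values of $\xi_e$ on $E_X\cup\{e_1,e_2\}$ are therefore determined by $\xi_{e_1}$ and by the signs on $X$ up to a common flip. There are at most $2^{|X|}$ possibilities, so $r(E_X\cup\{e_1,e_2\})\le|X|$. Similarly, $r(E_Y\cup\{e_1,e_3\})\le|Y|$.

Add $e_1$ to the smaller of $E_X\cup\{e_2\}$ and $E_Y\cup\{e_3\}$. We obtain a partition of $E$ into two parts with at least two edges each, whose ranks sum to at most $k$. This contradicts (C2).
\end{IEEEproof}

\subsection{Identification from the lower tail}

For finite $T$, orthogonality is not available. In addition, a vertex of $G'$ may have weight larger than $T$, so the vertices cannot serve as the variables of a representation. We use instead consistent ways of choosing a side of every cut of small weight, in the spirit of the tangles of Robertson and Seymour \cite{RS}.

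\begin{lemma}\label{points}
The map $\pi$ has a representation on the family ${\cal L}$ of all subsets of $V'$ of weight at most $2\Delta$.
\end{lemma}
\begin{IEEEproof}
The \emph{atoms} of a family ${\cal A}\subset{\cal L}$ are the nonempty cells of its Venn diagram. The cut-set of a union of atoms is contained in $\bigcup_{X\in{\cal A}}\partial X$. If $|{\cal A}|\le5$, its weight is thus at most $10\Delta$, and Lemma~\ref{quadratic} applies. All families below have at most five members.

Fix $e\in E$. Call an atom \emph{essential} if $g_e$, as a function on unions of atoms, depends on it. By Lemma~\ref{boolean}, a family has at most four essential atoms. If the atoms of ${\cal A}'$ refine those of ${\cal A}$, we have two observations.
\begin{itemize}
\item[(i)] Every essential atom of ${\cal A}$ contains an essential atom of ${\cal A}'$. Otherwise adding or removing it could not change $g_e$.
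\item[(ii)] If the essential atoms of ${\cal A}'$ lie in different atoms of ${\cal A}$, then the latter atoms are essential. Indeed, their unions realize every choice of essential atoms of ${\cal A}'$.
\end{itemize}

Choose ${\cal A}_e$ with the largest number of essential atoms among families with at most three members. Any set of at most four atoms of a family is separated pairwise by at most three of its members. By (ii), no family with at most five members has more essential atoms than ${\cal A}_e$.

Let $X,Y\in{\cal L}$. By (i) and this maximality, each essential atom $A$ of ${\cal A}_e$ contains exactly one essential atom $A_{X,Y}$ of ${\cal A}_e\cup\{X,Y\}$, and this family has no other essential atoms. Define $p_A:{\cal L}\to\{0,1\}$ by
\[
p_A(X)=1\iff A_{X,X}\subset X.
\]

Let $\phi$ be a Boolean operation in two arguments, and put $Z=\phi(X,Y)$. If $Z\in{\cal L}$, then (i) gives $A_{X,Y}\subset A_{Z,Z}$. So $p_A(Z)=1$ exactly when $A_{X,Y}\subset Z$. This applies in particular to $Z=X$ and $Z=Y$. It follows that, for every $\phi$,
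\begin{equation}\label{side}
A_{X,Y}\subset\phi(X,Y)\iff\phi(p_A(X),p_A(Y))=1.
\end{equation}

Let $P$ be the set of distinct maps $p_A$ obtained from all $e$ and all essential atoms $A$ of ${\cal A}_e$. Put $x(X)=(p(X))_{p\in P}$. Applying $\phi$ coordinatewise, we have shown that
\begin{equation}\label{hom}
x(\phi(X,Y))=\phi(x(X),x(Y))\quad\text{if }\phi(X,Y)\in{\cal L}.
\end{equation}

For $y\in\{0,1\}^P$, let $h_e(y)$ be the value of $g_e$ on the union of those essential atoms $A$ of ${\cal A}_e$ for which $y_{p_A}=1$. This function is admissible, because $g_e$ does not depend on the other atoms. Take $y=\phi(x(X),x(Y))$. By (\ref{side}), this union and $\phi(X,Y)$ contain the same atoms $A_{X,Y}$, so $g_e(\phi(X,Y))=h_e(y)$. This proves (\ref{rep}).

It remains to show that the span $S$ of the vectors $x(X)$ is $\mathbb F_2^P$. It contains $x(V')=\mathbf 1$. The cut weight is submodular: the weights of $X\cap Y$ and $X\cup Y$ add up to at most the sum of the weights of $X$ and $Y$. So if $X,Y\in{\cal L}$, at least one of $X\cap Y$ and $X\cup Y$ belongs to ${\cal L}$.

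By (\ref{hom}), $S$ then contains the coordinatewise product $x(X)x(Y)$ or the vector $x(X)\oplus x(Y)\oplus x(X)x(Y)$. In both cases it contains the product. Hence $S$ is closed under multiplication. For distinct $p,p'\in P$, some element of $S$ equals 1 at $p$ and 0 at $p'$, since $p$ and $p'$ are different maps and $\mathbf 1\in S$. Products of such elements give all the unit vectors.
\end{IEEEproof}

A dimension count now yields our main result.

\begin{theorem}\label{tail}
Let $G$ be 3-connected, 5-edge-connected and $10\Delta(G)$-generic. Then $G$ is tail-determined.
\end{theorem}
\begin{IEEEproof}
Take $T=10\Delta$ and the representation of Lemma~\ref{points}. The functions $h_e$ are linearly independent over $\mathbb R$. Indeed, if $\sum_et_eh_e=0$, then $(t_e)$ is orthogonal to $\pi(X)$ for every $X\in{\cal L}$. These are all the cut-sets of $G$ of weight at most $2\Delta$, and they span $\mathbb R^E$ by (\ref{edge}).

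Let $N=\{e:Q_e\ne\emptyset\}$ and $Q=\bigcup_eQ_e$. The functions $h_e$ with $e\in N$ lie in the span of $\{\delta_f:f\in Q\}$, so $|N|\le|Q|$. By Lemma~\ref{linear}(a), each $K_f$ with $f\in Q$ is a nonempty cut-set, and so it has at least five edges. Therefore
\[
5|Q|\le\sum_{f\in Q}|K_f|=\sum_{e\in N}|Q_e|\le4|N|\le4|Q|.
\]
Thus $Q=\emptyset$, and Lemma~\ref{linear}(b) completes the proof.
\end{IEEEproof}

\section{Probability of identification}

We now estimate how much randomness the weights need.

\subsection{Random weights on a fixed graph}

In this subsection the underlying graph is fixed. The weights are positive and independent, and $\Pr[w_e=t]\le\rho$ for all $e$ and $t$.

\begin{lemma}\label{union}
Suppose that the cut-sets of weight at most $T$ always belong to a fixed family of $m$ cut-sets, where $T$ may depend on the weights. Then $G$ is $T$-generic with probability at least $1-m^8\rho$.
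\end{lemma}
\begin{IEEEproof}
A violation of (\ref{generic}) means that one of at most $m^8$ fixed nonzero linear forms in the weights vanishes. For each form, condition on all weights except one that has a nonzero coefficient. The form then vanishes with probability at most $\rho$.
\end{IEEEproof}

\begin{theorem}\label{fixed}
Let the underlying graph be 3-connected with $k\ge5$.
\begin{itemize}
\item[(a)] $G$ is determined with probability at least $1-2^{8(k-1)}\rho$.
\item[(b)] Suppose also that the graph is 5-edge-connected, and that $0\le l_e\le w_e\le u_e$ for constants $l_e,u_e$. Let $\lambda_*>0$ be the minimum cut capacity for the weights $l_e$, and let $\Delta^*$ be the maximum weighted degree for the weights $u_e$. For every integer $\alpha\ge10\Delta^*/\lambda_*$, the graph $G$ is tail-determined with probability at least $1-k^{16\alpha}\rho$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
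Part (a) follows from Lemma~\ref{union} and Theorem~\ref{whole}. For (b), a cut-set of weight at most $10\Delta(G)$ has weight at most $\alpha\lambda_*$ with respect to $(l_e)$. By (C3), at most $k^{2\alpha}$ cut-sets have the latter property, including the empty one. Apply Lemma~\ref{union} and Theorem~\ref{tail}.
\end{IEEEproof}

For example, take any 3-connected graph that is $d$-regular and $d$-edge-connected, with $d\ge5$. For weights uniform on $[q+1,2q]$, part (b) applies with $\alpha=20$ and $\rho=1/q$.

\subsection{Weighted random graphs}

\begin{theorem}\label{ensemble}
For every $\varepsilon\in(0,1)$, there is a constant $C=C(\varepsilon)$ such that the following hold for $G$ drawn from ${\cal E}(k,n,q)$.
\begin{itemize}
\item[(a)] If $n\ge(1+\varepsilon)\frac k2\ln k$ and $q\ge k^C$, then w.h.p.\ $G$ is tail-determined.
\item[(b)] If $n\ge(1+\varepsilon)\frac k2\ln k$ and $2\le q\le k^{1-\varepsilon}$, then w.h.p.\ $G$ is not tail-determined.
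\item[(c)] If $k\le n\le(1-\varepsilon)\frac k2\ln k$ and $q\ge k^3$, then w.h.p.\ $G$ is not determined.
\item[(d)] If $n=\frac k2(\ln k+2\ln\ln k+t+o(1))$ with $t$ fixed, and $q\ge2^{9k}$, then the probability that $G$ is determined tends to $\exp(-e^{-t}/2)$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Put $d=2n/k$ and $\varphi(\theta)=\theta\ln\theta-\theta+1$. A vertex degree is hypergeometric with mean $d$. By the Chernoff bounds \cite[Ch.~2]{JLR}, $e^{-d\varphi(\theta)}$ bounds the probability that it is at least $\theta d$ when $\theta>1$, and the probability that it is at most $\theta d$ when $\theta<1$.

(a) Since $d\ge\ln k$ and $\varphi(3)>1$, w.h.p.\ all degrees are at most $3d$. Choose $\eta,\theta\in(0,\frac12)$ so small that
\[
(1-2\eta)(1+\varepsilon)\varphi(\theta)>1.
\]
Call an edge \emph{strong} if its weight exceeds $\eta q$. Each edge is strong with probability at least $1-\eta$, so w.h.p.\ at least $(1-2\eta)n$ edges are strong. Given their number, they form a uniform random graph.

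Put $\kappa=\theta(1-2\eta)$. By the Chernoff bound, the strong subgraph has minimum degree at least $\kappa d$ w.h.p. By (R1), it is $\lceil\kappa d\rceil$-connected w.h.p., and in particular $G$ is 5-connected.

Condition on an underlying graph and a set of strong edges with these properties. The weights remain independent, with $\rho=1/\lfloor\eta q\rfloor$. Take $u_e=q$ for all edges, $l_e=\eta q$ for strong edges, and $l_e=0$ for the others. Then $\Delta^*\le3dq$ and $\lambda_*\ge\kappa d\eta q$. Theorem~\ref{fixed}(b) applies with $\alpha=\lceil30/(\kappa\eta)\rceil$, and $C=16\alpha+1$ suffices.

(b) The bounds on $\Delta^*$ and $\lambda_*$ above hold w.h.p.\ for every $q$. Hence w.h.p.\ $\Delta\le3dq$, and $B_w<k^{2\alpha}$ for all $w\le10\Delta$. Under these conditions, the number of possible lists $(\Delta,B_1,\dots,B_{10\Delta})$ is at most
\[
3dq\cdot k^{60\alpha dq}=\exp\bigl(O(nk^{-\varepsilon}\ln k)\bigr)=e^{o(n)}.
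\]
Each list belongs to at most one isomorphism class of tail-determined graphs. The probability of any one class is at most
\[
k!\,\binom{\binom k2}{n}^{-1}q^{-n}\le2^{-n}e^{o(n)}.
\]
Here we used that $k!=e^{o(n)}$ if $n\ge k^{3/2}$, while otherwise the binomial coefficient is at least $(\sqrt k/3)^n\ge k!$ for large $k$. The product of the two bounds tends to 0.

(c) The edge weights are distinct w.h.p., since $n^2/q\to0$. In this range, a given vertex has degree one with probability $(1+o(1))de^{-d}$. Two given vertices both have degree one with probability $(1+o(1))d^2e^{-2d}$. Since $kde^{-d}\to\infty$, Chebyshev's inequality gives a vertex of degree one w.h.p. Lemma~\ref{obstruction} applies.

(d) By Lemma~\ref{union} with $m\le2^{k-1}$, the graph is generic w.h.p. The claim follows from Theorem~\ref{whole} and (R2).
\end{IEEEproof}

\section{Numerical example}

We show that the condition $k\ge5$ in Theorem~\ref{whole} is needed. On $K_4$, let $s=(w_{12}+w_{23}+w_{34}+w_{14})/2$. Replace each of these four weights $w_e$ by $s-w_e$, and keep $w_{13}$ and $w_{24}$. This substitution is known as the Regge symmetry \cite{Regge}.

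It exchanges the weights of $\{1\}$ and $\{3\}$, of $\{2\}$ and $\{4\}$, and of $\{1,2\}$ and $\{1,4\}$. It fixes the weight of $\{1,3\}$. Hence it preserves the cut weight distribution whenever the new weights are positive.

Take $w_{13}=1$ and $w_{24}=2$. The weights $(w_{12},w_{23},w_{34},w_{14})=(3,4,6,9)$ are mapped to $(8,7,5,2)$. Table~\ref{example} lists the cut weights.

\begin{table}[ht]
\caption{Cut weights of two weightings of $K_4$, indexed by one side}
\label{example}
\centering
\begin{tabular}{c|ccccccc}
 & 1 & 2 & 3 & 4 & 1,2 & 1,3 & 1,4\\ \hline
$(3,4,6,9)$ & 13 & 9 & 11 & 17 & 16 & 22 & 12\\
$(8,7,5,2)$ & 11 & 17 & 13 & 9 & 12 & 22 & 16
\end{tabular}
\end{table}

The largest edge weights differ, so the two graphs are not isomorphic. This remains true after a small generic perturbation of the first weighting.

The same substitution maps $(3,4,5,0)$ to $(3,2,1,6)$, where 0 means an absent edge. Thus even the number of edges is not in general determined by the cut weight distribution.

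\section{Conclusion}

For connected graphs with at least five vertices and generic weights, 3-connectivity is exactly the condition under which the cut weight distribution identifies the graph. If the graph is also 5-edge-connected, the lower tail is sufficient. The reason is a comparison of two counts: each nonlinear coordinate of the matching between the codes has at most four quadratic monomials, while each such monomial occurs on a whole nonzero codeword.

For the ensemble with uniform weights and at least $(1+\varepsilon)(k/2)\ln k$ edges, a polynomial weight range suffices for identification from the lower tail, and a range $2\le q\le k^{1-\varepsilon}$ does not. Our exponent $C(\varepsilon)$ is large, and we have not tried to optimize it.

Two questions are left open. First, our bound for an arbitrary 3-connected graph needs an exponential weight range. The polynomial bound requires 5-edge-connectivity and a bounded ratio $\Delta^*/\lambda_*$, and we do not know whether these conditions can be removed. Second, Theorem~\ref{ensemble}(b) concerns only the lower tail. It does not exclude that the whole distribution determines a typical graph for constant $q$.

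\end{document}
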